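\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{{\rm i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Last Iterate of the Stochastic Proximal Subgradient Method for Convex-Concave Minimax Optimization:\\ Convergence and a Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang proved that the averaged iterate of the stochastic approximation proximal subgradient (SAPS) method has minimax optimality measure $\phi(x,y^*)-\phi(x^*,y)$ of order $N^{-1/2}$. This paper asks whether the averaging can be dropped. The last iterate need not approach a saddle point, but we show that its measure still tends to zero, without smoothness or strict convexity. The worst-case rate is governed by the dimension $d$ of the smaller of the two variables. With the usual step size the expected measure is ${\rm O}(N^{-1/(d+{\rm O}(\log(d+1)))})$, with absolute constants, and a similar bound holds with high probability. Conversely, for every sequence of positive step sizes there is a noise-free problem on which the measure is at least of order $N^{-1/(d+1)}$. The optimal exponent is therefore $(1+{\rm o}(1))/d$, and the last iterate converges uniformly if and only if $d={\rm o}(\log N)$. The same rate is proved for the linearized stochastic approximation augmented Lagrange (LSAAL) method. The main tool is that, up to a prescribed fraction of its energy, a descent-ascent trajectory oscillates at only $d$ frequencies, which are the same on all time intervals.
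\vskip 6pt\noindent\textbf{Key words}: stochastic convex-concave minimax optimization, last iterate, minimax optimality measure, recurrence, expected convergence rate, high probability bound, lower bound.
\vskip 6pt\noindent\textbf{AMS subject classification}: 90C47, 90C15, 47H20
\end{abstract}

\section{Introduction}
We are concerned with the stochastic minimax problem
\begin{equation}\label{minimax}
\min_{x\in\R^n}\max_{y\in\R^m}\big\{\phi(x,y)=\vartheta(x)+f(x,y)-\omega(y)\big\},\qquad f(x,y)=\E[F(x,y,\xi)].
\end{equation}
The functions $\vartheta$ and $\omega$ are proper, lower semicontinuous and convex, with domains $X$ and $Y$. On $Z=X\times Y$ the function $f$ is finite, continuous and convex-concave. Given a saddle point $z^*=(x^*,y^*)$, Dai, Wang and Zhang \cite{DWZ} assess a point $z=(x,y)$ by the \emph{minimax optimality measure}
\[
\epsilon_\phi(z)=\phi(x,y^*)-\phi(x^*,y).
\]
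This function is convex and nonnegative. It vanishes exactly when $x$ is a best response to $y^*$ and $y$ is a best response to $x^*$.

\subsection{Special Cases}
The following cases indicate what the measure controls.
\begin{description}
\item[Convex minimization.] If $Y$ is a single point, then $\epsilon_\phi$ is the error in the objective value.
\item[Matrix games.] If $\phi(x,y)=x^TAy$ on two simplices and $v$ is the value of the game, then
\[
\epsilon_\phi(z)=\sum_i x_i\big((Ay^*)_i-v\big)+\sum_j y_j\big(v-(A^Tx^*)_j\big).
\]
This is the probability placed on inferior pure strategies, weighted by their losses.
\item[Convex conic optimization.] If $\phi$ is the Lagrangian $l$ of a program with constraint $\bar c(x)\in{\cal K}$, then $\epsilon_\phi(z)$ is the sum of $l(x,y^*)-l(x^*,y^*)$ and the complementarity error $-\ip{y}{\bar c(x^*)}$. It bounds a multiple of $\|x-x^*\|^2$ whenever $l(\cdot,y^*)$ grows quadratically away from $x^*$.
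\end{description}

\subsection{Motivation and Contributions}
Put $\psi(z)=\vartheta(x)+\omega(y)$. Starting from $z^1\in Z$, with deterministic step sizes $\gamma_k>0$, the SAPS method of \cite{DWZ} computes
\begin{equation}\label{saps}
z^{k+1}={\rm Prox}_{\gamma_k\psi}\big(z^k-\gamma_kG(z^k,\xi_k)\big),\qquad k=1,\dots,N.
\end{equation}
We work under the conditions of that paper, with all maps measurable.
\begin{itemize}
\item[({\bf A1})] The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.
\item[({\bf A2})] For $z\in Z$, the mean $g(z)=\E[G(z,\xi)]$ lies in $\partial_xf(z)\times\partial_y[-f](z)$.
\item[({\bf A3})] There is a saddle point $z^*$, and $D>0$ satisfies $\|z^1-z^*\|\le D$.
\item[({\bf A4})] For $z\in Z$ there is $v(z)\in\partial\psi(z)$ with $\E\|v(z)+G(z,\xi)\|^2\le M^2$.
\end{itemize}

For $\gamma_k=D/(M\sqrt N)$, the average of the iterates has expected measure at most $MD/\sqrt N$ \cite{DWZ}. Averaging is usually justified by the example $\phi=xy$, where the iterates circle the saddle point. In that example, however, $\epsilon_\phi$ is identically zero. Thus $\epsilon_\phi(z)=0$ does not force $z$ to be a saddle point, contrary to a remark in \cite[Section 2]{DWZ}, and the example leaves the following question open.
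\begin{center}
\emph{Does the minimax optimality measure of the last iterate tend to zero, and how fast?}
\end{center}

To state the answer, put
\begin{equation}\label{defp}
d=\min\{n,m\}\ge1,\qquad p=d+15\lceil\log_2(d+1)\rceil+16 .
\end{equation}
Our contributions are the following, where $c$ and $C$ are positive absolute constants.
\begin{itemize}
\item For $\gamma_k=D/(M\sqrt N)$ we prove $\E[\epsilon_\phi(z^{N+1})]\le CMD\,N^{-1/(p+4)}$, together with a high probability version (Theorems \ref{th:exp} and \ref{th:hp}). The larger of the two dimensions does not enter.
\item For arbitrary positive step sizes we construct a deterministic problem with $\epsilon_\phi(z^{N+1})\ge cMD\,N^{-1/(d+1)}$ (Theorem \ref{th:low}). Hence \emph{the last iterate needs $\varepsilon^{-d-{\rm O}(\log(d+1))}$ steps to reach a small accuracy $\varepsilon$ in the worst case}, whereas the average needs $\varepsilon^{-2}$.
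\item For the continuous descent-ascent flow we prove the rate $T^{-2/p}$ at every time $T$ (Theorem \ref{th:flow}). This also gives the last-iterate rate $N^{-1/(p+4)}$ for the LSAAL method of \cite{DWZ} (Theorem \ref{th:lsaal}), where $d$ is at most the dimension of the constraint space.
\end{itemize}

\subsection{Related Work}
\begin{description}
\item[Last iterates.] The $N^{-1/2}$ rate for averaged stochastic descent-ascent is due to Nemirovski \emph{et al.} \cite{NJLS}. In convex minimization the last iterate loses only a logarithm \cite{SZ,HLPR}. Beretta \emph{et al.} \cite{BCCP} determined the dependence on the dimension for constant step sizes, and it too is confined to logarithmic factors. For minimax problems, Golowich \emph{et al.} \cite{GPDO} showed that the last iterate of the extragradient method is slower than its average. Last-iterate rates for smooth problems have also been obtained through anchoring \cite{Surina}, negative step sizes \cite{SA} and, in the stochastic case, regularization \cite{ZLS}. Those works change the iteration in order to stop the rotation, and they bound stronger criteria. We keep \eqref{saps} as it is.

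\item[Continuous dynamics.] The closest result concerns the Arrow--Hurwicz flow for linearly constrained problems. Niederl\"ander \cite{Nie} showed that $\epsilon_\phi$ is integrable along this flow, is ${\rm O}(1/t)$ at the time average, and is ${\rm o}(t^{-1/2})$ along the trajectory when the objective is strongly convex. We know of no earlier rate along the trajectory for general convex-concave functions. Dafermos and Slemrod \cite{DS} proved that a contraction semigroup acts isometrically on its limit sets, and Holding and Lestas \cite{HL} showed that the limiting trajectories of smooth saddle dynamics solve a linear equation. Proposition \ref{pr:freq} is a finite-time counterpart of these facts. Recurrence in zero-sum games was studied in \cite{MPP}.

We borrow two further ideas. Lemma \ref{le:second} uses the principle, familiar from nonlinear ergodic theory \cite{Bruck}, that a nonexpansive map which nearly preserves distances is nearly affine. The comparison of the iterates with the flow is an estimate of Kobayashi type; see \cite{PS}.
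\end{description}

\subsection{Organization and notations}
{\bf Organization.} Section \ref{sec:flow} treats the continuous flow and contains the main argument. Section \ref{sec:saps} gives the upper and lower bounds for SAPS, and Section \ref{sec:lsaal} treats LSAAL. Section \ref{sec:disc} discusses what remains open. Three standard tools are collected in the Appendix.\\[2mm]
{\bf Notations.} Norms are Euclidean, and the inner product of $\mathbb C^m$ is linear in its first argument. The Lebesgue measure of $S\subset\R$ is $|S|$. A \emph{window} is a compact interval of positive length in $[0,\infty)$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $C$ may change from line to line. We write
\[
B(z,z')=\phi(x,y')-\phi(x',y),
\]
so that $B(z,z')=-B(z',z)$ and $\epsilon_\phi=B(\cdot,z^*)$.

\section{Continuous Subgradient Descent-Ascent Method}\label{sec:flow}
In this section $X$ and $Y$ are closed convex sets, and $\phi$ is any finite continuous convex-concave function on $Z=X\times Y$ with a saddle point $z^*$. For $z\in Z$, let ${\cal A}(z)$ be the set of pairs $(a,b)$ such that
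\begin{equation}\label{defA}
\phi(x',y)\ge\phi(z)+\ip{a}{x'-x},\qquad \phi(x,y')\le\phi(z)-\ip{b}{y'-y}\qquad\forall (x',y')\in Z.
\end{equation}
A \emph{trajectory} is a Lipschitz curve $t\mapsto z_t=(x_t,y_t)\in Z$, $t\ge0$, with $-\dot z_t\in{\cal A}(z_t)$ for almost every $t$; see Lemma \ref{le:exist}. By \eqref{defA}, it satisfies
\begin{equation}\label{evi}
\frac12\frac{d}{dt}\|z_t-z\|^2\le-B(z_t,z)\qquad\forall z\in Z .
\end{equation}

\begin{theorem}\label{th:flow}
Let $\epsilon_\phi$ be $M$-Lipschitz on $Z$, and let $z_t$ be a trajectory with $\|z_0-z^*\|=R$. Then for all $T>0$,
\[
\epsilon_\phi(z_T)\le CMR\Big(\frac{R}{MT}\Big)^{2/p}.
\]
\end{theorem}

The case $R=0$ is trivial. Otherwise replace $\phi$ by $\phi(z^*+R\,\cdot)/(MR)$ and $z_t$ by $(z_{Rt/M}-z^*)/R$, and exchange the players if necessary. For the rest of the section we may then assume
\[
z^*=0,\qquad M=R=1,\qquad d=m .
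\]

The plan is as follows. The function $\epsilon_\phi(z_t)$ is integrable, so it is small at most times. We find many $\tau$ for which $z_{T\pm\tau}$ lie within ${\rm O}(\delta)$ of $z_T$, at a cost of about $\delta^{-m}$ in time. This alone would give only half of the exponent. We then show that $z_T$ lies within almost $\delta^2$ of the midpoint of $z_{T\pm\tau}$, and use the convexity of $\epsilon_\phi$.

The first lemma concerns the kernel
\[
H(s,t)=\ip{x_s}{\dot x_t}+\ip{\dot y_s}{y_t},
\]
which vanishes for an unconstrained bilinear problem.

\begin{lemma}\label{le:H}
The functions $\|z_t\|$ and $\|z_{t+\tau}-z_t\|$, $\tau\ge0$, are nonincreasing in $t$, and $\int_0^\infty\epsilon_\phi(z_t)\,dt\le1/2$. Moreover, for all $s,t\ge0$ and all windows $I,J$,
\begin{equation}\label{Hbound}
\int_0^\infty|H(s+u,t+u)|\,du\le3,\qquad \iint_{I\times J}|H|\le3(|I|+|J|).
\end{equation}
\end{lemma}
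\begin{proof}
The claims on $\|z_t\|$ and $\epsilon_\phi$ follow from \eqref{evi} with $z=0$. Define
\begin{gather*}
U(s,t)=\phi(z_s)-\phi(z_t)+\ip{\dot x_t}{x_s-x_t}+\ip{\dot y_s}{y_t-y_s},\\
a(s)=\phi(z_s)-\phi(0)-\ip{\dot y_s}{y_s},\qquad b(t)=\phi(0)-\phi(z_t)-\ip{\dot x_t}{x_t}.
\end{gather*}
For $s,t$ outside a null set, \eqref{defA} gives
\[
\phi(z_t)-\ip{\dot x_t}{x_s-x_t}\le\phi(x_s,y_t)\le\phi(z_s)+\ip{\dot y_s}{y_t-y_s},
\]
so $U\ge0$. Likewise $a(s)\ge\phi(x_s,0)-\phi(0)\ge0$ and $b(t)\ge\phi(0)-\phi(0,y_t)\ge0$. Direct computation shows
\[
U(s,t)+U(t,s)=-\ip{\dot z_s-\dot z_t}{z_s-z_t},\qquad a(t)+b(t)=-\ip{\dot z_t}{z_t}.
\]
By the first identity, $\|z_{s+u}-z_{t+u}\|$ is nonincreasing in $u$ and $\int_0^\infty U(s+u,t+u)\,du\le\frac12\|z_s-z_t\|^2\le2$. By the second, $\int a+\int b\le1/2$. Since $H(s,t)=U(s,t)-a(s)-b(t)$, the first bound in \eqref{Hbound} follows. The second follows by integrating over $s-t$, which ranges over an interval of length $|I|+|J|$.
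\end{proof}

\subsection{Frequency analysis}
For a window $I$ define
\[
\hat y_I(\alpha)=\frac1{|I|}\int_Iy_te^{-\ii\alpha t}dt\in\mathbb C^m,\qquad \nu_I^y(d\alpha)=\frac{|I|}{2\pi}\|\hat y_I(\alpha)\|^2d\alpha .
\]
Define $\hat x_I$ and $\nu^x_I$ in the same way, and put $\nu_I=\nu_I^x+\nu_I^y$. These measures are even. By the Plancherel theorem,
\begin{equation}\label{auto}
\int\cos(\alpha u)\,\nu_I^y(d\alpha)=\frac1{|I|}\int_{I\cap(I-u)}\ip{y_{t+u}}{y_t}\,dt\qquad(u\ge0),
\end{equation}
and similarly for $x$ and $z$. In particular $\nu_I$ has mass at most $1$.

Coefficients at different frequencies are almost orthogonal, even when they come from different windows.

\begin{lemma}\label{le:orth}
For all windows $I,J$ and all $\alpha,\beta\ge0$,
\[
|\alpha-\beta|\,|\ip{\hat y_I(\alpha)}{\hat y_J(\beta)}|\le5\big(|I|^{-1}+|J|^{-1}\big).
\]
\end{lemma}
\begin{proof}
Put $\kappa=|I|^{-1}+|J|^{-1}$, $a=\ip{\hat x_I(\alpha)}{\hat x_J(\beta)}$ and $b=\ip{\hat y_I(\alpha)}{\hat y_J(\beta)}$. By \eqref{Hbound}, the average of $H(s,t)e^{-\ii\alpha s+\ii\beta t}$ over $I\times J$ has modulus at most $3\kappa$. Integration by parts shows that this average is $\ii\alpha b-\ii\beta a$, up to boundary terms of modulus at most $2\kappa$. Hence $|\alpha b-\beta a|\le5\kappa$. Using $H(t,s)$ in place of $H(s,t)$ gives $|\alpha a-\beta b|\le5\kappa$. The claim follows from
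\[
(\alpha^2-\beta^2)b=\alpha(\alpha b-\beta a)+\beta(\alpha a-\beta b).\qedhere
\]
\end{proof}

The next lemma says that small coefficients carry little energy in total, and that the two players share the oscillation equally. The second fact is what removes $n$ from our bounds.

\begin{lemma}\label{le:small}
For every window $I$, every $\rho>0$ and every $u\ge0$,
\begin{align}
\nu_I^y\big(\{\alpha:\|\hat y_I(\alpha)\|^2<\rho\}\big)&\le C(m^2\rho)^{1/3},\label{small}\\
\Big|\int(1-\cos\alpha u)\,(\nu_I^y-\nu_I^x)(d\alpha)\Big|&\le4u/|I|.\label{equi}
\end{align}
\end{lemma}
\begin{proof}
We use only $\|z_t\|\le1$ and \eqref{Hbound}. Both are invariant under a change of time scale, so let $|I|=1$. Put $P_\pm(s,t)=\ip{y_s}{y_t}\pm\ip{x_s}{x_t}$ on $I^2$, and $P_\pm=0$ elsewhere. Then $|P_\pm|\le1$, and on $I^2$,
\begin{equation}\label{wave}
(\partial_s\pm\partial_t)P_\pm(s,t)=H(s,t)\pm H(t,s).
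\end{equation}
For $h>0$, the function $P_\pm(s+h,t\pm h)-P_\pm(s,t)$ therefore has $L^1(\R^2)$ norm at most $12h+4h$, where the second term comes from the boundary of $I^2$. Its squared $L^2$ norm is at most $32h$. With $\widetilde P_\pm(\alpha,\beta)=\iint P_\pm e^{-\ii\alpha s+\ii\beta t}ds\,dt$, the Plancherel theorem gives
\[
\iint|e^{\ii(\alpha\mp\beta)h}-1|^2\,|\widetilde P_\pm|^2\,d\alpha\,d\beta\le Ch .
\]
Let $W>0$. If $|\theta|\ge W$, the mean of $|e^{\ii\theta h}-1|^2$ over $h\in[0,2/W]$ is at least $1$. Hence
\begin{equation}\label{offdiag}
\iint_{|\alpha\mp\beta|\ge W}|\widetilde P_\pm|^2\le C/W .
\end{equation}

Let $S=\{\alpha\ge0:\|\hat y_I(\alpha)\|^2<\rho\}$ and $\Sigma=\int_S\hat y_I(\alpha)\hat y_I(\alpha)^*d\alpha$. This is a positive semidefinite $m\times m$ matrix with trace $a=2\pi\nu_I^y(S)$, and we may assume $a>0$. We have $\ip{\hat y_I(\alpha)}{\hat y_I(\beta)}=(\widetilde P_++\widetilde P_-)/2$, and $\alpha+\beta\ge|\alpha-\beta|$ on $S^2$. Splitting $S^2$ at $|\alpha-\beta|=W$ and using \eqref{offdiag}, we obtain
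\[
\frac{a^2}m\le{\rm tr}\,\Sigma^2=\iint_{S^2}|\ip{\hat y_I(\alpha)}{\hat y_I(\beta)}|^2\le2W\rho a+\frac CW .
\]
The choice $W=a/(4m\rho)$ gives $a^3\le Cm^2\rho$, which proves \eqref{small}.

Inequality \eqref{equi} is trivial for $u\ge1$. For $u<1$, let $I'$ be $I$ shortened by $u/2$ at each end. By \eqref{auto}, the integral in \eqref{equi} equals
\[
\int_IP_-(t,t)\,dt-\int_{I'}P_-(t+u/2,t-u/2)\,dt .
\]
By \eqref{wave} and \eqref{Hbound}, its modulus is at most
\[
u+\int_0^{u/2}\!\!\int_{I'}\big(|H(t+h,t-h)|+|H(t-h,t+h)|\big)\,dt\,dh\le4u.\qedhere
\]
\end{proof}

The following proposition is the key structural fact. Its frequencies do not depend on the position or the length of the window.

\begin{proposition}\label{pr:freq}
For every $\eta\in(0,1]$ there are real numbers $\alpha_1,\dots,\alpha_m$ such that, for every window $I$,
\[
\nu_I^y\Big(\Big\{\alpha:\ \min_j\big||\alpha|-\alpha_j\big|>\frac{5m^3}{\eta^3|I|}\Big\}\Big)\le C\eta .
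\]
\end{proposition}
\begin{proof}
Put $\rho=\eta^3/m^2$. To each pair $(I,\alpha)$ with $\alpha\ge0$ and $\|\hat y_I(\alpha)\|^2\ge\rho$, attach the closed interval with center $\alpha$ and radius $5m/(\rho|I|)$. If the intervals of $(I,\alpha)$ and $(J,\beta)$ are disjoint, Lemma \ref{le:orth} gives $|\ip{\hat y_I(\alpha)}{\hat y_J(\beta)}|<\rho/m$. Thus $m+1$ pairwise disjoint intervals would produce $m+1$ vectors in $\mathbb C^m$ with a strictly diagonally dominant Gram matrix, which is impossible.

By Lemma \ref{le:pierce}, there are points $\alpha_1,\dots,\alpha_m$ such that every attached interval contains one of them. Every $\alpha$ in the displayed set then has $\|\hat y_I(\alpha)\|^2<\rho$, and \eqref{small} applies.
\end{proof}

\subsection{Convergence rate analysis}
Fix $\delta\in(0,1]$, take $\alpha_1,\dots,\alpha_m$ from Proposition \ref{pr:freq} with $\eta=\delta^4$, and put
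\[
K=\lceil\delta^{-2}\rceil,\qquad\Lambda=\lceil10m^3\delta^{-13}\rceil .
\]
We call $\tau\ge0$ a \emph{return time} if ${\rm dist}(\alpha_j\tau,2\pi\mathbb Z)\le\delta/2$ for every $j$. The failure of the flow to be an isometry after time $t_0$, over periods of length $L$, is measured by
\[
q(t_0,L)=\sup\big\{|\ip{z_{s+u}}{z_{t+u}}-\ip{z_s}{z_t}|:\ s,t\ge t_0,\ 0\le u\le L\big\}\le2 .
\]

\begin{lemma}\label{le:second}
Let $t_0\ge0$ and $L>0$. If $\tau\le L/\Lambda$ is a return time and $t\ge t_0+2L$, then
\[
\|z_{t\pm\tau}-z_t\|\le C\delta,\qquad\|z_{t+\tau}-2z_t+z_{t-\tau}\|\le C\big(\delta^2+\delta\sqrt{q(t_0,L)}\big).
\]
\end{lemma}
\begin{proof}
Let $I$ be a window of length $L$, and note that $\tau/L\le\delta^4$. By Proposition \ref{pr:freq} and the choice of $\Lambda$, we have ${\rm dist}(\alpha\tau,2\pi\mathbb Z)\le\delta$ outside a set of $\nu_I^y$-measure at most $C\delta^4$. Hence, if $\Phi(\theta)=\sum_{k\ge1}c_k(1-\cos k\theta)$ with $\sum k|c_k|\le C$, then \eqref{equi} gives
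\begin{equation}\label{test}
\int\Phi(\alpha\tau)\,d\nu_I\le2\int\Phi(\alpha\tau)\,d\nu_I^y+\frac{C\tau}L\le2\max_{|\theta|\le\delta}|\Phi(\theta)|+C\delta^4 .
\end{equation}

Put $\lambda(\theta)=2-2\cos\theta$. By \eqref{auto}, $\int\lambda(\alpha u)\,d\nu_I$ differs from $L^{-1}\int_I\|z_{s+u}-z_s\|^2ds$ by at most $Cu/L$. Let $I_-=[t-2L,t-L]$ and $I_+=[t,t+L]$. The time $t-\tau$ lies between these windows, so the monotonicity in Lemma \ref{le:H} yields
\begin{align}
\|z_{t+\tau}-z_t\|^2\le\|z_t-z_{t-\tau}\|^2&\le\int\lambda(\alpha\tau)\,d\nu_{I_-}+C\delta^4,\label{before}\\
\|z_{t+\tau}-z_{t-\tau}\|^2&\ge\int\lambda(2\alpha\tau)\,d\nu_{I_+}-C\delta^4 .\label{after}
\end{align}
The first claim follows from \eqref{before} and \eqref{test}.

For the second claim we replace $\lambda(2\theta)$ by an approximate minorant with small Fourier coefficients. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Psi$ be the $2\pi$-periodic function equal to $4\theta^2\chi(\theta/\delta)$ on $[-\pi,\pi]$. By Taylor's formula,
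\begin{equation}\label{Psi}
\Psi(\theta)\le\lambda(2\theta)+C\delta^4\ \ \text{for all }\theta,\qquad|4\lambda(\theta)-\Psi(\theta)|\le C\delta^4\ \ \text{for }|\theta|\le\delta .
\end{equation}
Write $\Psi(\theta)=\sum_{k\ge0}\Psi_k\cos k\theta$. The Fourier transform of $\theta^2\chi(\theta)$ decays rapidly, so $|\Psi_k|\le C\delta^3(1+k\delta)^{-3}$. Thus $\sum|\Psi_k|\le C\delta^2$ and $\sum k|\Psi_k|\le C$. Since $\Psi(0)=0$, inequality \eqref{test} applies to $4\lambda-\Psi$.

The parallelogram law and \eqref{before}--\eqref{Psi} now give
\begin{align*}
\|z_{t+\tau}-2z_t+z_{t-\tau}\|^2&=2\|z_{t+\tau}-z_t\|^2+2\|z_t-z_{t-\tau}\|^2-\|z_{t+\tau}-z_{t-\tau}\|^2\\
&\le\int(4\lambda-\Psi)(\alpha\tau)\,d\nu_{I_-}+\int\Psi(\alpha\tau)\,d(\nu_{I_-}-\nu_{I_+})+C\delta^4 .
\end{align*}
The first integral is at most $C\delta^4$. Since $I_+=I_-+2L$, formula \eqref{auto} shows that
\[
\Big|\int\cos(\alpha u)\,d(\nu_{I_-}-\nu_{I_+})\Big|\le2q(t_0,L)\qquad\text{for every }u\ge0 .
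\]
The second integral is therefore at most $C\delta^2q(t_0,L)$.
\end{proof}

Small second differences in turn make $q$ small on a shorter time scale.

\begin{lemma}\label{le:boot}
Suppose that $[0,L/\Lambda]$ contains $K$ return times at mutual distances at least $\ell>0$. Then
\[
q(t_0+2L,\ell)\le C_0\big(\delta^2+\delta\sqrt{q(t_0,L)}\big).
\]
\end{lemma}
\begin{proof}
Put $Q=\delta^2+\delta\sqrt{q(t_0,L)}$, fix $s,t\ge t_0+2L$, and let $\Gamma(u)=\ip{z_{s+u}}{z_{t+u}}$ for $u\ge-L$. Since
\[
2\Gamma(u)=\|z_{s+u}\|^2+\|z_{t+u}\|^2-\|z_{s+u}-z_{t+u}\|^2,
\]
Lemma \ref{le:H} shows that $\Gamma$ has total variation at most $3$.

Let $\tau$ be one of the given return times and let $u\ge0$. Write $a=z_{s+u}$, $a_\pm=z_{s+u\pm\tau}$, $b=z_{t+u}$ and $b_\pm=z_{t+u\pm\tau}$. Then $\Gamma(u+\tau)-2\Gamma(u)+\Gamma(u-\tau)$ equals
\[
\ip{a_+-2a+a_-}{b}+\ip{a}{b_+-2b+b_-}+\ip{a_+-a}{b_+-b}+\ip{a_--a}{b_--b},
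\]
which has modulus at most $CQ$ by Lemma \ref{le:second}. For $0\le u\le\ell$ we deduce
\[
|\Gamma(u)-\Gamma(0)|\le\tfrac12|\Gamma(\tau+u)-\Gamma(\tau)|+\tfrac12|\Gamma(-\tau+u)-\Gamma(-\tau)|+CQ .
\]
The $K$ intervals $[\tau,\tau+u]$ have disjoint interiors, and so do the $K$ intervals $[-\tau,-\tau+u]$. Averaging over $\tau$ gives $|\Gamma(u)-\Gamma(0)|\le3/K+CQ\le C_0Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flow}]
Put $r=\lceil\log_2(m+1)\rceil$ and
\[
\delta=\big(3\cdot14^m(44m^3)^r/T\big)^{1/(m+15r)} .
\]
Since $r\log(44m^3)\le Cm$, we have $\delta\le CT^{-1/(m+15r)}$. We shall prove
\begin{equation}\label{goal}
\epsilon_\phi(z_T)\le C\delta^{2-2^{1-r}} .
\end{equation}
This suffices. Indeed, $2^r\ge m+1$ and $r\le m$ give $(m+15r)/(1-2^{-r})\le(m+15r)(1+1/m)\le p$, which settles the case $T\ge1$. For $T<1$ the theorem follows from $\epsilon_\phi(z_T)\le1$. The same trivial bound lets us assume $\delta\le1$ in \eqref{goal}.

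Firstly, we produce return times by Dirichlet's pigeonhole argument. Cover the torus $(\R/2\pi\mathbb Z)^m$ by at most $(14/\delta)^m$ closed cubes of side at most $\delta/2$, and let $L_0=T/3$. For one of the cubes, the compact set $S$ of those $t\in[0,L_0]$ for which $(\alpha_1t,\dots,\alpha_mt)$ lies in the cube satisfies
\[
|S|\ge L_0(\delta/14)^m=(44m^3\delta^{-15})^r\ge(2K\Lambda)^r .
\]
Every nonnegative difference of two points of $S$ is a return time.

Secondly, we select scales on which $S$ is well spread. The function $\mu(\ell)=\max_a|S\cap[a,a+\ell]|$ is continuous and nondecreasing, with $\mu(0)=0$ and $\mu(L_0)=|S|$. Suppose that $L_j>0$ has been chosen with $\mu(L_j)>0$. Some closed interval of length $L_j/\Lambda$ meets $S$ in measure at least $\mu(L_j)/\Lambda$. Translate this part of $S$ so that its least point is $0$, and call the result $S_j$. It consists of return times in $[0,L_j/\Lambda]$. By continuity, choose $L_{j+1}\in(0,L_j/\Lambda]$ with
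\[
\mu(L_{j+1})=\mu(L_j)/(2K\Lambda),\qquad\text{so that}\qquad|S_j|\ge2K\mu(L_{j+1}).
\]
Take a maximal subset of $S_j$ whose points are at mutual distances at least $L_{j+1}$. The intervals of radius $L_{j+1}$ around these points cover $S_j$, and each meets $S_j$ in measure at most $2\mu(L_{j+1})$. The subset therefore has at least $K$ points.

Thirdly, we iterate. Put $t_0=0$, $t_{j+1}=t_j+2L_j$ and $q_j=q(t_j,L_j)$. Lemma \ref{le:boot} gives $q_{j+1}\le C_0(\delta^2+\delta\sqrt{q_j})$. Choose $C_1\ge2$ with $C_0(1+\sqrt{C_1})\le C_1$. Since $q_0\le2$, induction yields
\[
q_j\le C_1\delta^{2-2^{1-j}}\qquad(j\ge0).
\]

Finally, $t_r\le2L_0/(1-1/\Lambda)\le T$, so Lemma \ref{le:second} applies at time $T$ with $(t_{r-1},L_{r-1})$ in place of $(t_0,L)$. As $\epsilon_\phi$ is convex and $1$-Lipschitz, every $\tau\in S_{r-1}$ satisfies
\[
\epsilon_\phi(z_T)\le\tfrac12\epsilon_\phi(z_{T+\tau})+\tfrac12\epsilon_\phi(z_{T-\tau})+C\delta^{2-2^{1-r}} .
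\]
Average this inequality over $S_{r-1}$. We have $|S_{r-1}|\ge2K\mu(L_r)\ge2\delta^{-2}$ and $\int_0^\infty\epsilon_\phi(z_t)\,dt\le1/2$, so the first two terms contribute at most $\delta^2$. This proves \eqref{goal}.
\end{proof}

\section{Stochastic Approximation Proximal Subgradient Method}\label{sec:saps}
We return to \eqref{saps} under {\bf (A1)}--{\bf (A4)}. The vector $v(z)+g(z)$ satisfies \eqref{defA} and has norm at most $M$. Hence $\phi$ is $M$-Lipschitz in each variable and extends continuously to the closure $\overline Z$. The extension is convex-concave, $z^*$ remains a saddle point, and $B$ is $\sqrt2M$-Lipschitz in each argument. Section \ref{sec:flow} thus applies on $\overline Z$. By Lemma \ref{le:exist}, every point of $Z$ is the starting point of a trajectory of speed at most $M$.

Write $G_k=G(z^k,\xi_k)$, $v_k=v(z^k)$ and $\Delta_k=G_k-g(z^k)$. The first inequality below is the one-step estimate in the proof of \cite[Proposition 2.1]{DWZ}.

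\begin{proposition}\label{pr:track}
For all $z\in\overline Z$,
\begin{equation}\label{onestep}
\|z^{k+1}-z\|^2\le\|z^k-z\|^2-2\gamma_kB(z^k,z)+\gamma_k^2\|v_k+G_k\|^2+2\gamma_k\ip{\Delta_k}{z-z^k}.
\end{equation}
Fix $j$, let $w_t$ be the trajectory with $w_0=z^j$, and let $w^k$ be its value at time $\gamma_j+\dots+\gamma_{k-1}$. Then for $k\ge j$,
\begin{equation}\label{track}
\|z^{k+1}-w^{k+1}\|^2\le\|z^k-w^k\|^2+\gamma_k^2\big(\|v_k+G_k\|^2+2M^2\big)+2\gamma_k\ip{\Delta_k}{w^{k+1}-z^k}.
\end{equation}
\end{proposition}
\begin{proof}
For $z\in Z$, the optimality condition of the proximal step gives
\[
2\gamma_k\big[\psi(z^{k+1})-\psi(z)+\ip{G_k}{z^{k+1}-z}\big]\le\|z^k-z\|^2-\|z^{k+1}-z\|^2-\|z^{k+1}-z^k\|^2 .
\]
By convexity, $\psi(z^{k+1})\ge\psi(z^k)+\ip{v_k}{z^{k+1}-z^k}$ and $\psi(z^k)-\psi(z)+\ip{g(z^k)}{z^k-z}\ge B(z^k,z)$. Young's inequality for $\ip{v_k+G_k}{z^{k+1}-z^k}$ then yields \eqref{onestep}, which extends to $\overline Z$ by continuity.

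Next, integrate \eqref{evi} with $z=z^k$ along the arc from $w^k$ to $w^{k+1}$. Since $B(z^k,\cdot)$ is $\sqrt2M$-Lipschitz and the speed is at most $M$,
\begin{equation}\label{arc}
\|w^{k+1}-z^k\|^2\le\|w^k-z^k\|^2+2\gamma_kB(z^k,w^{k+1})+\sqrt2M^2\gamma_k^2 .
\end{equation}
Adding \eqref{onestep} with $z=w^{k+1}$ proves \eqref{track}.
\end{proof}

\subsection{Expected convergence rate analysis}
Over the whole run, the iterates may drift a distance of order $D$ from the flow. We therefore compare the two only over a final stretch.

\begin{theorem}\label{th:exp}
Let {\bf (A1)}--{\bf (A4)} hold and let $p$ be given by \eqref{defp}.
\begin{description}
\item[(a)] For arbitrary step sizes and $1\le j\le N$, with $D_j^2=D^2+M^2\sum_{k<j}\gamma_k^2$,
\[
\E[\epsilon_\phi(z^{N+1})]\le CMD_j\Big(\frac{D_j}{M\sum_{k=j}^N\gamma_k}\Big)^{2/p}+CM^2\Big(\sum_{k=j}^N\gamma_k^2\Big)^{1/2}.
\]
\item[(b)] For $\gamma_k=D/(M\sqrt N)$, one has $\E[\epsilon_\phi(z^{N+1})]\le CMD\,N^{-1/(p+4)}$.
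\end{description}
\end{theorem}
\begin{proof}
Put $R=\|z^j-z^*\|$. Theorem \ref{th:flow} gives, for every realization of the samples,
\begin{equation}\label{split}
\epsilon_\phi(z^{N+1})\le CMR\Big(\frac R{M\sum_{k=j}^N\gamma_k}\Big)^{2/p}+\sqrt2M\|z^{N+1}-w^{N+1}\| .
\end{equation}
Each $w^k$ is a continuous function of $z^j$, so the last term of \eqref{track} has conditional mean zero given $\xi_1,\dots,\xi_{k-1}$. Thus $\E\|z^{N+1}-w^{N+1}\|^2\le3M^2\sum_{k=j}^N\gamma_k^2$. Similarly, \eqref{onestep} with $z=z^*$ gives $\E R^2\le D_j^2$. Since $1+2/p\le2$, Jensen's inequality proves {\bf (a)}.

For {\bf (b)}, put $\varepsilon=N^{-1/(p+4)}$ and $j=N+1-\lceil N\varepsilon^2\rceil$. Then
\begin{equation}\label{choice}
D_j^2\le2D^2,\qquad M\sum_{k=j}^N\gamma_k\ge D\sqrt N\varepsilon^2=D\varepsilon^{-p/2},\qquad M^2\sum_{k=j}^N\gamma_k^2\le2D^2\varepsilon^2,
\end{equation}
and both terms in {\bf (a)} are at most $CMD\varepsilon$.
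\end{proof}

\begin{remark}
If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $\E[\epsilon_\phi(z^N)]\to0$. To see this, let $N\to\infty$ and then $j\to\infty$ in {\bf (a)}.
\end{remark}

\subsection{High probability performance analysis}
For a tail bound we strengthen {\bf (A4)} as follows. No boundedness of the iterates is assumed.
\begin{itemize}
\item[({\bf B})] For every $z\in Z$, one has $\|v(z)+G(z,\xi)\|\le M$ almost surely.
\end{itemize}

\begin{theorem}\label{th:hp}
Let {\bf (A1)}--{\bf (A4)} and {\bf (B)} hold, and let $\gamma_k=D/(M\sqrt N)$. Then for every $\Omega\ge1$,
\[
{\rm Prob}\big\{\epsilon_\phi(z^{N+1})>CMD\,\Omega\,N^{-1/(p+4)}\big\}\le2e^{-\Omega}.
\]
\end{theorem}
\begin{proof}
Take $\varepsilon$ and $j$ as in \eqref{choice}, and put $h=D^2/N$. We have $\|\Delta_k\|\le2M$, so replacing $w^{k+1}$ by $w^k$ in the last term of \eqref{track} costs at most $4h$. Hence both $\|z^k-z^*\|^2$ for $k\ge1$ and $\|z^k-w^k\|^2$ for $k\ge j$ satisfy the hypotheses of Lemma \ref{le:tail}. With probability at least $1-2e^{-\Omega}$,
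\[
R^2\le17D^2(1+\Omega),\qquad\|z^{N+1}-w^{N+1}\|^2\le32D^2\varepsilon^2(1+\Omega).
\]
Substituting these bounds and \eqref{choice} into \eqref{split} proves the theorem.
\end{proof}

\subsection{Lower bound analysis}
The dependence on $d$ cannot be removed by tuning the step sizes. In the example below, the iterates wind around a torus and spend little time in the small cap on which the measure is large, but they end in that cap.

\begin{theorem}\label{th:low}
Let $m,N\ge1$, $M,D>0$ and $\gamma_1,\dots,\gamma_N>0$ be arbitrary. There are a problem \eqref{minimax} with $n=m+1$ and a starting point satisfying {\bf (A1)}--{\bf (A4)} and {\bf (B)} such that
\[
\epsilon_\phi(z^{N+1})\ge cMD\,N^{-1/(m+1)} .
\]
In this problem $\vartheta$ and $\omega$ are indicator functions of compact sets, $f$ is continuously differentiable, the oracle is exact and the saddle point is unique. For $\gamma_k=D/(M\sqrt N)$, the exponent $1/(m+1)$ can be replaced by $1/(m+2)$.
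\end{theorem}
\begin{proof}
It suffices to treat $M=5$ and $D=2$. Indeed, SAPS for $\frac{MD}{10}\phi(2z/D)$ with steps $\gamma_k$ is a rescaled copy of SAPS for $\phi$ with steps $2M\gamma_k/(5D)$.

\emph{The problem.} Let $\varepsilon\in(0,1/100]$ and $\alpha_1,\dots,\alpha_m\in[1/2,1]$ be parameters to be chosen. Take $\kappa\in(0,1/2]$ with $\kappa\sum_k\gamma_k\le\varepsilon$, and put $\mathbf e=m^{-1/2}(1,\dots,1)$. The function $h(s)=\varepsilon^{-1}\int_{2\varepsilon}^{3\varepsilon}(s-1+a)_+\,da$ is convex and continuously differentiable, with
\[
0\le h'\le1,\qquad(s-1+2\varepsilon)_+\le h(s)\le(s-1+3\varepsilon)_+ .
\]
Write $x=(u,b)\in\R^m\times\R$, let $X=\{\|u\|\le2\}\times[0,1]$ and $Y=\{\|y\|\le2\}$, and define
\[
f(x,y)=\sum_{i=1}^m\alpha_iu_iy_i-b\big(\kappa+h(\ip{\mathbf e}{y})\big).
\]
On $Z$ this function is linear in $x$ and concave in $y$, and $\|\nabla f\|\le5$. The point $z^*$ with $u=0$, $b=1$, $y=0$ is a saddle point. If $(x,y)$ is any saddle point, then so are $(x,0)$ and $(x^*,y)$, and their optimality conditions force $b=1$, $u=0$ and $y=0$. Moreover,
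\begin{equation}\label{epsh}
\epsilon_\phi(z)=\kappa(1-b)+h(\ip{\mathbf e}{y})\ge h(\ip{\mathbf e}{y}).
\end{equation}
In terms of $\zeta=y+\ii u\in\mathbb C^m$, a step of SAPS before projection reads
\begin{equation}\label{step}
\zeta^{k+1}=U_k\zeta^k-\gamma_kb^kh'(\ip{\mathbf e}{y^k})\,\mathbf e,\qquad b^{k+1}=b^k+\gamma_k\big(\kappa+h(\ip{\mathbf e}{y^k})\big),
\end{equation}
where $U_k={\rm diag}(1-\ii\gamma_k\alpha_1,\dots,1-\ii\gamma_k\alpha_m)$. Let $\bar\zeta^k=U_k^{-1}\cdots U_N^{-1}\mathbf e$ be the linear orbit that ends at $\bar\zeta^{N+1}=\mathbf e$. It satisfies $\|\bar\zeta^k\|\le1$. We start at $\zeta^1=\bar\zeta^1$ and $b^1=0$, so that $\|z^1-z^*\|\le2$.

\emph{Choice of the parameters.} Call $k\le N$ \emph{active} if ${\rm Re}\ip{\bar\zeta^k}{\mathbf e}\ge1-4\varepsilon$, and let $\Theta$ be the sum of $\gamma_k$ over the active indices. We arrange that $\Theta\le1/4$. Put
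\[
T_k=\sum_{l=k}^N\gamma_l,\qquad V_k=\sum_{l=k}^N\gamma_l^2,\qquad\theta_k(\alpha)=\sum_{l=k}^N\arctan(\gamma_l\alpha).
\]
The $i$th coordinate of $\sqrt m\,\bar\zeta^k$ has argument $\theta_k(\alpha_i)$ and modulus at most $(1+V_k/4)^{-1/2}$. For an active $k$ we thus have $(1+V_k/4)^{-1/2}\ge1-4\varepsilon$ and $\frac1m\sum_i|\cos\theta_k(\alpha_i)|\ge1-4\varepsilon$. These inequalities imply
\begin{equation}\label{active}
V_k\le40\varepsilon,\qquad\sum_{i=1}^m\sin^2\theta_k(\alpha_i)\le8m\varepsilon .
\end{equation}

Draw the $\alpha_i$ independently and uniformly from $[1/2,1]$. Suppose that $V_k\le40\varepsilon$ and $T_k>1/8$. Then $\gamma_l\le1$ for $l\ge k$, so $T_k/2\le\theta_k'\le T_k$ on $[1/2,1]$. Hence $\theta_k(\alpha_i)$ has density at most $4/T_k$ on an interval of length at most $T_k/2$, and
\[
\E\,e^{-\sin^2\theta_k(\alpha_i)/\varepsilon}\le\frac4{T_k}\Big(\frac{T_k}{2\pi}+1\Big)\int_0^\pi e^{-\sin^2\theta/\varepsilon}d\theta\le C\sqrt\varepsilon .
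\]
By \eqref{active} and Markov's inequality, such a $k$ is active with probability at most $(C_2\varepsilon)^{m/2}$, where we take $C_2\ge100$. The indices with $T_k\le1/8$ contribute at most $1/8$ to $\Theta$. By the Cauchy--Schwarz inequality, the steps with $V_k\le40\varepsilon$ have sum at most $\sqrt{40\varepsilon N}$. Therefore
\[
\E\,\Theta\le\tfrac18+\sqrt N(C_2\varepsilon)^{(m+1)/2}\le\tfrac14\qquad\text{for }\ \varepsilon=N^{-1/(m+1)}/(8C_2).
\]
If $\gamma_k=2/(5\sqrt N)$, the same steps have sum at most $100\varepsilon\sqrt N$, and $\varepsilon=N^{-1/(m+2)}/(8C_2)$ suffices. In either case, fix $\alpha_1,\dots,\alpha_m$ with $\Theta\le1/4$.

\emph{The iterates follow the linear orbit.} We show by induction that the projections never act and that
\begin{equation}\label{ind}
\|\zeta^k-\bar\zeta^k\|\le\varepsilon,\qquad0\le b^k\le2\varepsilon\qquad(1\le k\le N+1).
\end{equation}
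Assume this up to the index $k$, and let $l\le k$. If $l$ is not active, then $\ip{\mathbf e}{y^l}<1-3\varepsilon$, so $h$ and $h'$ vanish at that point. If $l$ is active, then $h(\ip{\mathbf e}{y^l})\le4\varepsilon$ and $\|U_k\cdots U_{l+1}\|\le e^{V_l/2}\le2$. The point given by \eqref{step} thus satisfies
\[
0\le b^{k+1}\le\varepsilon+4\varepsilon\Theta\le2\varepsilon,\qquad\|\zeta^{k+1}-\bar\zeta^{k+1}\|\le2\cdot2\varepsilon\Theta\le\varepsilon .
\]
It lies in $Z$, which completes the induction. At $k=N+1$, \eqref{ind} gives $\ip{\mathbf e}{y^{N+1}}\ge1-\varepsilon$, and \eqref{epsh} yields $\epsilon_\phi(z^{N+1})\ge\varepsilon$.
\end{proof}

Let ${\cal E}(N,d)$ be the infimum, over positive step sizes, of the supremum of $\E[\epsilon_\phi(z^{N+1})]$ over all instances of {\bf (A1)}--{\bf (A4)} with $M=D=1$ and $\min\{n,m\}=d$. Since $p+4\le36d$, Theorems \ref{th:exp} and \ref{th:low} give the following answer to our question.

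\begin{corollary}\label{co:main}
For all $N,d\ge1$,
\[
c\,N^{-1/(d+1)}\le{\cal E}(N,d)\le C\,N^{-1/(d+15\lceil\log_2(d+1)\rceil+20)} .
\]
In particular, ${\cal E}(N,d_N)\to0$ as $N\to\infty$ if and only if $d_N={\rm o}(\log N)$.
\end{corollary}

\section{Linearized Stochastic Approximation Augmented Lagrange Method}\label{sec:lsaal}
We now consider the conic program
\[
\min_{x\in X}\ \E[F_0(x,\xi)]\qquad{\rm s.t.}\qquad\bar c(x)=\E[c(x,\xi)]\in{\cal K},
\]
where $X\subset\R^n$ is compact and convex, and ${\cal K}\subset\R^m$ is a closed convex cone with polar ${\cal K}^\circ$. Here $Z=X\times{\cal K}^\circ$, and $\phi$ is the Lagrangian $l(x,y)=\E[F_0(x,\xi)]+\ip{y}{\bar c(x)}$. Its gradient is unbounded in general, so Theorem \ref{th:exp} does not apply. We assume {\bf (A1)} and the following conditions.
\begin{itemize}
\item[({\bf C1})] The function $l(\cdot,y)$ is convex on $X$ for every $y\in{\cal K}^\circ$, and $l$ has a saddle point $z^*$ on $Z$.
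\item[({\bf C2})] The maps $F_0(\cdot,\xi)$ and $c(\cdot,\xi)$ are differentiable near $X$, and differentiation commutes with expectation. The maps $c$, $\nabla_xF_0$ and ${\rm D}_xc$ are bounded uniformly in $x\in X$ and $\xi$.
\end{itemize}
The Slater condition used in \cite{DWZ} guarantees a saddle point, but we do not need it.

Put $J_k={\rm D}_xc(x^k,\xi_k)$ and $c_k(x)=c(x^k,\xi_k)+J_k(x-x^k)$, and let $\Pi$ denote projection. From $x^1\in X$ and $y^1=0$, the LSAAL method of \cite{DWZ} computes
\begin{align*}
x^{k+1}&=\mathop{\rm argmin}_{x\in X}\Big\{\ip{\nabla_xF_0(x^k,\xi_k)}{x}+\frac1{2\sigma}\|\Pi_{{\cal K}^\circ}(y^k+\sigma c_k(x))\|^2+\frac1{2\sigma}\|x-x^k\|^2\Big\},\\
y^{k+1}&=\Pi_{{\cal K}^\circ}(y^k+\sigma c_k(x^{k+1})).
\end{align*}
Its error is measured by $\epsilon_{l_\sigma}(z)=l_\sigma(x,y^*)-l_\sigma(x^*,y)$, where
\[
l_\sigma(x,y)=\max_{y'\in{\cal K}^\circ}\Big\{l(x,y')-\frac1{2\sigma}\|y'-y\|^2\Big\}
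\]
is the augmented Lagrangian. Below, $C'$ denotes constants that depend only on $\max_{x\in X}\|x\|$, on $\|y^*\|$ and on the bounds in {\bf (C2)}.

\begin{theorem}\label{th:lsaal}
Let {\bf (A1)}, {\bf (C1)} and {\bf (C2)} hold, and let $\sigma=1/\sqrt N$. Then both $\E[\epsilon_l(z^{N+1})]$ and $\E[\epsilon_{l_\sigma}(z^{N+1})]$ are at most $C'N^{-1/(p+4)}$.
\end{theorem}
\begin{proof}
On $Z$ we have $0\le l_\sigma-l\le\sigma\|\bar c\|^2/2\le C'\sigma$, so it suffices to treat $\epsilon_l$. The optimality condition for $x^{k+1}$ shows that $z^{k+1}=\Pi_Z(z^k-\sigma(G_k+r_k))$, where
\[
G_k=\big(\nabla_xF_0(x^k,\xi_k)+J_k^Ty^k,\ -c(x^k,\xi_k)\big),\qquad r_k=\big(J_k^T(y^{k+1}-y^k),\ -J_k(x^{k+1}-x^k)\big).
\]
Since $c_k$ is bounded on $X$, we have $\|y^{k+1}-y^k\|\le C'\sigma$, and then $\|x^{k+1}-x^k\|\le C'\sigma(1+\|z^k\|)$. Thus $\|G_k\|\le C'(1+\|z^k\|)$ and $\|r_k\|\le C'\sigma(1+\|z^k\|)$. The conditional mean of $G_k$ lies in ${\cal A}(z^k)$. By nonexpansiveness of $\Pi_Z$, for every $z\in Z$,
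\begin{equation}\label{onestepL}
\E\big[\|z^{k+1}-z\|^2\,\big|\,\xi_1,\dots,\xi_{k-1}\big]\le\|z^k-z\|^2-2\sigma B(z^k,z)+C'\sigma^2(1+\|z^k\|^2+\|z\|^2).
\end{equation}
Taking $z=z^*$ and using $N\sigma^2=1$, Gronwall's inequality gives $\E\|z^k\|^2\le C'$ for $k\le N+1$.

Take $\varepsilon$ and $j$ as in \eqref{choice}, and define $w^k$ as in Proposition \ref{pr:track} with $\gamma_k=\sigma$. The norm and the speed of this trajectory are at most $C'(1+\|z^j\|)$, and $B(z^k,\cdot)$ is Lipschitz with constant $C'(1+\|z^k\|)$. So \eqref{arc} holds with last term $C'\sigma^2(1+\|z^j\|)(1+\|z^k\|)$. Adding \eqref{onestepL} with $z=w^{k+1}$, taking expectations and summing over $k$, we obtain
\[
\E\|z^{N+1}-w^{N+1}\|^2\le C'(N+1-j)\sigma^2\le C'\varepsilon^2 .
\]
The function $\epsilon_l$ is $C'$-Lipschitz on all of $Z$. Theorem \ref{th:flow}, applied at time $(N+1-j)\sigma\ge\varepsilon^{-p/2}$, gives $\E[\epsilon_l(w^{N+1})]\le C'\varepsilon$. The two estimates prove the theorem.
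\end{proof}

\section{Some discussion}\label{sec:disc}
In the minimax optimality measure, SAPS and LSAAL converge without averaging in every fixed dimension. What averaging provides for SAPS is a rate independent of the dimension. Without it, the worst-case number of iterations grows exponentially in $\min\{n,m\}$ for every choice of positive step sizes. In convex minimization, by contrast, dropping the average costs only a logarithm.

Corollary \ref{co:main} determines the reciprocal of the optimal exponent up to an additive term ${\rm O}(\log(d+1))$. This term comes from the repeated use of Lemma \ref{le:boot}, and we do not know whether it is necessary. The numerical constants in \eqref{defp} have not been optimized, and the exact exponent for each small $d$ remains open. The problem in Theorem \ref{th:low} depends on $N$, and that theorem concerns SAPS only. Lower bounds for a single fixed problem, and for LSAAL under the Slater condition, are left for future work.

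\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
The first lemma combines Rockafellar's theorem on saddle functions \cite{Rock} with \cite[Theorem 3.1]{Brezis}.

\begin{lemma}\label{le:exist}
Let $\phi$ be finite, continuous and convex-concave on a product of nonempty closed convex sets. Then the operator ${\cal A}$ defined by \eqref{defA} is maximal monotone. If $a\in{\cal A}(z_0)$, there is a unique trajectory starting at $z_0$, and its speed is at most $\|a\|$. The distance between any two trajectories is nonincreasing.
\end{lemma}

The next fact is usually attributed to Gallai. We include a proof because our family of intervals is infinite.

\begin{lemma}\label{le:pierce}
Consider a family of compact intervals with nonnegative right endpoints, no $m+1$ of which are pairwise disjoint. Then some set of at most $m$ points meets every interval of the family.
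\end{lemma}
\begin{proof}
We use induction on $m$. The claim is trivial for an empty family, and so for $m=0$. Let $a$ be the infimum of the right endpoints. Every interval whose left endpoint is at most $a$ contains $a$. If $m$ of the other intervals were pairwise disjoint, an interval with right endpoint close enough to $a$ would be disjoint from all of them, a contradiction. By induction, $m-1$ further points suffice.
\end{proof}

The last lemma uses the moment generating function technique of \cite{HLPR,LNNEN}.

\begin{lemma}\label{le:tail}
Let $h>0$, and let $a_k\ge0$ be adapted to a filtration $({\cal F}_k)$, with $a_0$ deterministic. Suppose that
\[
a_{k+1}\le a_k+7h+\varsigma_k,\qquad\E[\varsigma_k\,|\,{\cal F}_k]=0,\qquad|\varsigma_k|\le4\sqrt{ha_k}.
\]
Then ${\rm Prob}\{a_s>(a_0+16hs)(1+\Omega)\}\le e^{-\Omega}$ for all integers $s\ge0$ and all $\Omega\ge0$.
\end{lemma}
\begin{proof}
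We may assume $s\ge1$. The numbers $\lambda_k=(a_0+8h(s+k))^{-1}$ satisfy $\lambda_{k+1}+8h\lambda_{k+1}^2\le\lambda_k$. By Hoeffding's lemma, $\E[e^{\lambda_{k+1}a_{k+1}}\,|\,{\cal F}_k]\le e^{\lambda_ka_k+7h\lambda_0}$. Hence $\E\,e^{\lambda_sa_s}\le e^{\lambda_0(a_0+7hs)}\le e$, and Markov's inequality gives the claim.
\end{proof}

\end{document}
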